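\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\begin{document}
\small

\title{\bf Flag numbers and the least expected number of vertices\\ of $s$-concave random polytopes}
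\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}\footnotesize
Fix $n\gr2$ and let $P_N$ be the convex hull of $N$ independent points with a common full-dimensional $s$-concave
distribution on $\R^n$. Put $\alpha=s/(1-(n-1)s)$ and $R=\log((N^\alpha-1)/\alpha)$. We prove that the least possible
expected number of vertices of $P_N$ is
$$(1+o(1))\,(n+1)!\,c_n(\alpha)\,R^{n-1}$$
as $R\to\infty$, uniformly in $s$, where $c_n(\alpha)$ is an explicit integral. This one formula covers convex bodies,
their projections from every higher dimension, log-concave measures, and heavy-tailed measures with $s\to0^-$. In the plane
it reads $6R/(2+\alpha)$, which is $2\log N$ for convex bodies and $3\log\log N$ for log-concave measures. It follows from a
semicontinuity theorem for distributions that vary with $N$: if their depth regions at level $1/N$ converge to a convex
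body $K$, then the lower limit of $\E f_0(P_N)/(c_n(\alpha)R^{n-1})$ is at least the number of flags of $K$, and is infinite
if $K$ is not a polytope. This bound is attained for every $K$. It also reduces the asymptotic problem for symmetric measures
to finding the least flag number of a symmetric polytope.
\end{abstract}

\section{Introduction}\label{sec:introduction}

How few vertices can a random polytope have, on average, if its distribution is log-concave or, more generally, $s$-concave?
We answer this question asymptotically, with the exact constant. We first recall the situation for convex bodies.

Throughout, $n\gr2$ is fixed, and $A\approx_nB$ means that $A/B$ lies between two positive constants determined by $n$.
Given a probability measure $\mu$ with a density on $\R^n$, let $P_N$ be the convex hull of $N$ independent points
$X_1,\ldots,X_N$ with law $\mu$, and let $f_k(P_N)$ be the number of its $k$-faces. Efron's identity~\cite{Efron} reads
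\begin{equation}\label{eq:efron}
\E f_0(P_N)=N\int\PP(x\notin P_{N-1})\,d\mu(x).
\end{equation}
Thus minimizing $\E f_0(P_N)$ is the same as maximizing $\E\mu(P_{N-1})$. For uniform measures on convex bodies this is
a form of Sylvester's problem. Triangles solve it in the plane~\cite{Blaschke,Dalla-Larman}, and simplices are
the conjectured solution in higher dimensions.

B\'ar\'any and Larman~\cite{Barany-Larman} showed that the least order of $\E f_0(P_N)$ for convex bodies is $(\log N)^{n-1}$.
The constant is combinatorial. A \emph{flag} of an $n$-polytope $K$ is a chain $F_0\subset\cdots\subset F_{n-1}$ of faces with
$\dim F_k=k$. Let $\Phi(K)$ be the number of flags, and set $\Phi(K)=\infty$ if the convex body $K$ is not a polytope.
The next theorem is due to B\'ar\'any and Buchta~\cite{Barany-Buchta}.

\begin{theorem}\label{th:barany-buchta}
For the uniform measure on a fixed $n$-polytope $K$,
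$$\E f_0(P_N)\sim\frac{\Phi(K)}{(n-1)!\,(n+1)^{n-1}}(\log N)^{n-1}\qquad(N\to\infty).$$
\end{theorem}

They also proved that every \emph{fixed} convex body other than a simplex has asymptotically more vertices than the simplex.
Flag numbers govern floating bodies of polytopes~\cite{Schutt,BSW} and volume growth in polytopal Hilbert and Funk
geometries~\cite{Vernicos-Walsh,FVW} in a similar way.

Other distributions give other rates. Gaussian samples have order $(\log N)^{(n-1)/2}$ vertices~\cite{Raynaud}, samples with
power tails may have boundedly many~\cite{Carnal}, and a range of rates for products of beta distributions is found in~\cite{BGT}.
A general theory is based on the half-space depth and its level sets,
$$q_\mu(x)=\inf\{\mu(H):H\ni x\text{ a closed half-space}\},\qquad K_t(\mu)=\{q_\mu\gr t\},\qquad w_\mu(t)=\mu(\{q_\mu\ls t\}).$$
In response to a question from~\cite{BFGHR}, Pafis~\cite{Pafis-cap} constructed economic cap coverings for log-concave
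measures. Together with the doubling estimate of Giannopoulos and Pafis~\cite{GP}, they yield~\cite[Theorem~1.3]{Pafis-random}
\begin{equation}\label{eq:pafis}
\E f_k(P_N)\approx_nNw_\mu(1/N),\qquad 0\ls k\ls n-1,\quad N\gr N_n,
\end{equation}
for all log-concave $\mu$. The largest order of the right-hand side is $N^{(n-1)/(n+1)}$, as for convex bodies~\cite{Pafis-cap}.
At the other end, the general estimate $w_\mu(t)\gr t$ used in~\cite{GP,Pafis-random} does not force any growth.

\medskip

\noindent\textbf{Main results.} Let $-\infty\ls s\ls1/n$. A probability measure $\mu$ on $\R^n$ that is not carried by a hyperplane is
\emph{$s$-concave} if
$$\mu((1-\lambda)A+\lambda B)\gr\bigl((1-\lambda)\mu(A)^s+\lambda\mu(B)^s\bigr)^{1/s}$$
for all $\lambda\in(0,1)$ and all compact $A,B$ of positive measure. The value $s=1/n$ gives the uniform measures on convex bodies,
$s=0$ gives the log-concave measures, and $s<0$ allows power tails~\cite{Borell}. We use the parameters
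$$\alpha=\frac{s}{1-(n-1)s}\in\Bigl[-\frac1{n-1},1\Bigr],\qquad R_\alpha(N)=\log\frac{N^\alpha-1}{\alpha},\qquad R_0(N)=\log\log N,$$
and write $\cP_n(\alpha)$ for the class of $s$-concave measures. Note that $R_\alpha(N)\to\infty$ exactly when $N\to\infty$ and
$\liminf\alpha\gr0$.

Formula \eqref{eq:constant} below defines a positive continuous function $c_n$ on $[-1/(2n+2),1]$. Its special values include
\begin{equation}\label{eq:special-values}
c_2(\alpha)=\frac1{2+\alpha},\qquad c_n(1)=\frac1{(n-1)!\,(n+1)^{n-1}},\qquad
c_n(0)=(n+1)\int_\Delta\frac{1+\|\lambda\|_2^2}{\prod_{i=1}^n(1+\lambda_i)^{n+1}}\,d\lambda,
\end{equation}
where $\Delta=\{\lambda\in[0,1]^n:\sum\lambda_i=1\}$ and $d\lambda=d\lambda_1\cdots d\lambda_{n-1}$.

\begin{theorem}\label{th:minimum}
Let $v_n(\alpha,N)=\inf\{\E f_0(P_N):\mu\in\cP_n(\alpha)\}$. As $R_\alpha(N)\to\infty$, uniformly in $\alpha$,
\begin{equation}\label{eq:minimum}
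v_n(\alpha,N)=(1+o(1))\,(n+1)!\,c_n(\alpha)\,R_\alpha(N)^{n-1}.
\end{equation}
For the infimum over symmetric $\mu\in\cP_n(\alpha)$, the same formula holds with $(n+1)!$ replaced by the least flag number
$\Phi_n^{\rm sym}$ of a centrally symmetric $n$-polytope. Moreover, for all $\alpha$ and all $N\gr n+1$,
$$v_n(\alpha,N)\approx_n\max\{1,R_\alpha(N)\}^{n-1}.$$
\end{theorem}

So the least order is $(\log N)^{n-1}$ for fixed $s>0$, it is $(\log\log N)^{n-1}$ for $s=0$, and it is bounded for fixed $s<0$.
Formula \eqref{eq:minimum} describes the passage between the three regimes. Its uniformity also gives a sharp lower bound for
projections of random polytopes in convex bodies of arbitrarily large dimension (Corollary~\ref{cor:shadows}).

Theorem~\ref{th:minimum} is a consequence of the following two theorems. They show that the least normalized vertex number
compatible with a given limit shape is the flag number of that shape.

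\begin{theorem}\label{th:flags}
Let $\mu_j\in\cP_n(\alpha_j)$ and $R_j=R_{\alpha_j}(N_j)\to\infty$. If the depth regions $K_{1/N_j}(\mu_j)$ converge to a
convex body $K$ in the Hausdorff metric, then
$$\liminf_{j\to\infty}\frac{\E_{\mu_j}f_0(P_{N_j})}{c_n(\alpha_j)R_j^{n-1}}\gr\Phi(K).$$
\end{theorem}

No rate of convergence is assumed. After affine maps and passage to a subsequence, the depth regions always converge to some
convex body.

\begin{theorem}\label{th:norms}
Let $K$ be a convex body with $0\in\inte(K)$ and Minkowski functional $\|\cdot\|_K$. For $-1/(2n+2)\ls\alpha\ls1$, let
$\mu_{K,\alpha}\in\cP_n(\alpha)$ have density proportional to $(1-\alpha\|x\|_K)^{1/\alpha-1}$ on $\{\alpha\|x\|_K<1\}$, or to
$e^{-\|x\|_K}$ if $\alpha=0$. As $R_\alpha(N)\to\infty$, suitable dilates of $K_{1/N}(\mu_{K,\alpha})$ converge to $K$, and
$$\frac{\E_{\mu_{K,\alpha}}f_0(P_N)}{c_n(\alpha)R_\alpha(N)^{n-1}}\longrightarrow\Phi(K).$$
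\end{theorem}

For $\alpha=1$ this recovers Theorem~\ref{th:barany-buchta}, which we do not use. For $\alpha=0$ it shows, for instance, that
planar points with independent two-sided exponential coordinates satisfy $\E f_0(P_N)\sim4\log\log N$.

The proof of Theorem~\ref{th:flags} has two parts. First we transport $\mu$ along parallel lines to Lebesgue measure on an orthant,
and show that this can only lose extreme points on one side of the hull. This is a version for measures of Blaschke's
shaking~\cite{Blaschke}. Poisson processes in an orthant are the known local model for uniform samples in simple polytopes;
see~\cite{Calka-Yukich}. The comparison bounds from below the integral of the vertex intensity along each member of a large
family of segments. Then we estimate the modulus of this family, in the sense of extremal length~\cite{Fuglede}. We use induction
on the dimension through parallel sections, as in the lower bound of B\'ar\'any and Larman. To recover all flags of $K$ we show that
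a sequence with few vertices has finitely many corners, and we follow the way these corners merge as the scale grows.

\smallskip

Section~\ref{sec:model} contains the Poisson model and the comparison. The modulus estimate, which involves no probability,
occupies Section~\ref{sec:frames}. Theorem~\ref{th:flags} is proved in Section~\ref{sec:lower}. Section~\ref{sec:sharpness} contains the proofs of
Theorems~\ref{th:norms} and~\ref{th:minimum}, followed by their consequences.

\section{Notation and the Poisson model}\label{sec:model}

We write $d=n-1$, $\one=(1,\ldots,1)$, $\R_+=(0,\infty)$ and $\alpha_*=1/(2n+2)$. The support function of a convex set $B$ is $h_B$.
We often use the fact that a convex body $B\subset\R^n$ with centroid $0$ satisfies $-B\subseteq nB$. For $\sigma>0$ and $y\gr0$ set
$$\chi_\alpha(\sigma)=\frac{\sigma^\alpha-1}{\alpha},\qquad\psi_\alpha(y)=(1-\alpha y)_+^{1/\alpha},\qquad
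Q_n(\alpha)=\prod_{k=1}^{n-1}(1+k\alpha),$$
with $\chi_0=\log$ and $\psi_0(y)=e^{-y}$. We use the convention $0^0=0$. Where $\psi_\alpha>0$ we have
$\chi_\alpha(\psi_\alpha(y))=-y$ and $\psi_\alpha'=-\psi_\alpha^{1-\alpha}$. The function $\chi_\alpha(\sigma)$ is non-decreasing in
both variables, $\psi_\alpha(y)$ is non-increasing in both, and
$\chi_\alpha(w\sigma)=w^\alpha\chi_\alpha(\sigma)+\chi_\alpha(w)$. Note that $R_\alpha(N)=\log\chi_\alpha(N)$.

A function $g\gr0$ is \emph{$\gamma$-concave} if $\{g>0\}$ is convex and $\chi_\gamma\circ g$ is concave there. For
$\gamma=\infty$ we ask that $g$ be constant there. We use two classical facts~\cite{Borell,Brascamp-Lieb}.
\begin{itemize}
\item A probability measure belongs to $\cP_n(\alpha)$ if and only if it has an $\alpha/(1-\alpha)$-concave density $f$.
Since $\alpha/(1-\alpha)\gr\alpha$, such an $f$ is also $\alpha$-concave.
\item Integrating an $\alpha/(1-\alpha)$-concave function over one real variable gives an $\alpha$-concave function of the
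other variables.
\end{itemize}
We always take $f$ upper-semicontinuous. If $\alpha\gr-\alpha_*$, then $f^{-\alpha_*}$ is convex. Since $f$ is integrable and
$1/\alpha_*>n$, this convex function has a positive minimum and grows at least linearly. Hence $f$ attains its maximum and is
integrable on every line.

Let $\Pi$ be a Poisson process on $\R_+^d\times\R_+$ whose intensity is Lebesgue measure, with points written as $(\xi,\sigma)$.
For $-\alpha_*\ls\alpha\ls1$ define $Z_\alpha\gr0$ by
\begin{equation}\label{eq:Z}
\chi_\alpha(Z_\alpha)=\inf\Bigl\{\sum_i\lambda_i\chi_\alpha(\sigma_i):\ (\xi_i,\sigma_i)\in\Pi,\ \sum_i\lambda_i\xi_i=\one\Bigr\},
\end{equation}
the infimum being over finite convex combinations. For $\zeta=(\zeta_1,\ldots,\zeta_n)\in(\R^d)^n$ let $D(\zeta)$ be the absolute
value of the determinant with rows $(1,\zeta_i)$, and define
\begin{equation}\label{eq:constant}
c_n(\alpha)=\frac{Q_n(\alpha)^n}{d!}\int_{(\R_+^d)^n}D(\zeta)\prod_{i=1}^n\psi_\alpha(\|\zeta_i\|_1)^{1-\alpha}
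\int_{\conv\{\zeta_1,\ldots,\zeta_n\}}\psi_\alpha(\|p\|_1)\,dp\,d\zeta .
\end{equation}

\begin{lemma}\label{lem:model}
For $-\alpha_*\ls\alpha\ls1$ and $\tau>0$,
$$\PP(Z_\alpha>\tau)\ls2^de^{-\tau},\qquad\kappa(\alpha):=\E Z_\alpha=d!\,Q_n(\alpha)\,c_n(\alpha).$$
The functions $\kappa$ and $c_n$ are positive and continuous on $[-\alpha_*,1]$.
\end{lemma}

\begin{proof}
We omit the index $\alpha$ and write $Q=Q_n(\alpha)$. Consider the $2^d$ unit cubes in $[0,2]^d$ with vertex $\one$. If $\Pi$ has a
point with $\sigma<\tau$ above each of them, then $Z\ls\tau$. This gives the tail bound.

For $w>0$ and $p\in\R_+^d$ we call $C(w,p)=\{(\xi,\sigma):\sigma<w\psi(\ip p\xi)\}$ a cap. The caps are exactly the sets
$\{\chi(\sigma)<b-\ip{p'}{\xi}\}$ with $p'\in\R_+^d$ and $b$ in the range of $\chi$. Integrating one variable at a time, we get
$\vol_n(C(w,p))=w/(Qp_1\cdots p_d)$. Almost surely every cap contains finitely many points of $\Pi$. If we fix $p$ with
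$\psi(\|p\|_1)>0$, then almost surely $C(w,p)$ is empty for some $w>0$, and so $Z\gr w\psi(\|p\|_1)>0$.

The lower convex envelope of the points $(\xi,\chi(\sigma))$ therefore has a supporting affine function
$\ell(\xi)=b-\ip{p'}{\xi}$ at $\one$, with $\ell(\one)=\chi(Z)$. We claim that the empty region $\{\chi(\sigma)<\ell(\xi)\}$ is a cap.
If some $p'_k\ls0$, this region contains a box $I_1\times\cdots\times I_d\times(0,1/M)$ with $M\in\mathbb N$, where $I_k=(1,\infty)$
when $p_k'\ls0$ and $I_k=(0,1)$ otherwise. If $p'\in\R_+^d$ but $b$ is not in the range of $\chi$, then $\alpha<0$ and $b\gr1/|\alpha|$,
and the region contains $\{\sigma<(M\|\xi\|_1)^{1/\alpha}\}$ for some $M\in\mathbb N$. These countably many sets have infinite
volume, so almost surely all of them meet $\Pi$. The claim follows.

Let $e=\chi(\sigma)-\ell(\xi)$. For small $c>0$ the set $\{e<c(1+\|\xi\|_1)\}$ is again a cap. After decreasing $c$, finitely many
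points of $\Pi$ have $e=0$ and all others have $e\gr c(1+\|\xi\|_1)$. Along a minimizing sequence in \eqref{eq:Z} we have
$\sum\lambda_ie_i\to0$, so the latter points contribute $o(1)$ both to $\sum\lambda_i$ and to $\sum\lambda_i\xi_i$. Hence $\one$ is a
convex combination of the $\xi_i$ with $e_i=0$. By general position, there is almost surely exactly one set of $n$ points of $\Pi$
that lie on the boundary of an empty cap $C(w,p)$ and satisfy $\one\in\conv\{\xi_1,\ldots,\xi_n\}$. For this cap
$Z=w\psi(\|p\|_1)$.

We apply the multivariate Mecke formula~\cite[Theorem~4.4]{Last-Penrose} and substitute $\sigma_i=w\psi(\ip p{\xi_i})$.
The $i$-th row of the Jacobian matrix with respect to $(w,p)$ is
$\psi(\ip p{\xi_i})^{1-\alpha}\,(1-\alpha\ip p{\xi_i},-w\xi_i)$. Thus
$$\E Z=\frac1{n!}\int_{\one\in\conv\{\xi_i\}}w^n\psi(\|p\|_1)\,e^{-w/(Qp_1\cdots p_d)}D(\xi)
\prod_{i=1}^n\psi(\ip p{\xi_i})^{1-\alpha}\,dw\,dp\,d\xi .$$
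Put $\zeta_i=(p_k\xi_{ik})_{k\ls d}$. Then $D(\xi)\,d\xi=(p_1\cdots p_d)^{-n-1}D(\zeta)\,d\zeta$, and the constraint becomes
$p\in\conv\{\zeta_i\}$. The integral in $w$ equals $n!\,(Qp_1\cdots p_d)^{n+1}$. This proves the formula for $\E Z$.

Finally, $\psi_\alpha(y)^{1-\alpha}\ls C_n(1+y)^{-n-2}$ uniformly in $\alpha\in[-\alpha_*,1]$, and the inner integral in
\eqref{eq:constant} is at most $D(\zeta)\ls\prod_i(1+\|\zeta_i\|_1)$. Continuity follows by dominated convergence.
\end{proof}

\begin{remark}\rm
Let us verify \eqref{eq:special-values}. If $n=2$, then $\psi^{1-\alpha}$ is a probability density under which $U=\psi(\zeta)$ is
uniform on $(0,1)$. Hence
$$c_2(\alpha)=\frac{2(1+\alpha)}{\alpha}\operatorname{Cov}(U^\alpha,U^{1+\alpha})=\frac1{2+\alpha}.$$
If $\alpha=1$, the $\zeta_i$ range over the standard simplex. By the symmetry of barycentric coordinates, the integral in
\eqref{eq:constant} equals $\frac1{n!}\int D^2$. This is the Gram determinant $(n+1)/((n+1)!)^n$ of the barycentric coordinates.

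If $\alpha=0$, write $p=\sum\lambda_i\zeta_i$, $a_i=1+\lambda_i$ and $\eta_i=a_i\zeta_i$. The integral becomes
$\int_\Delta\prod a_i^{-n-1}\,\E\det[(a_i,\eta_i)]^2\,d\lambda$, where the $\eta_{ik}$ are independent standard exponential variables.
The $d$ random columns are independent with second moment matrix $M=I+\one\one^{T}$. The expectation is therefore
$d!\det(M)\ip{M^{-1}a}{a}=d!\,(n+1)(1+\|\lambda\|_2^2)$.
\end{remark}

The model is extremal in the following pointwise sense.

\begin{proposition}\label{prop:comparison}
Let $\mu\in\cP_n(\alpha)$ with $\alpha\gr-\alpha_*$, and let $(\xi,y)\in\R^d\times\R$ be volume-preserving affine coordinates on $\R^n$. Set
$$T(\xi,y)=\int_y^\infty f(\xi,y')\,dy',\qquad O=\{\xi\in\R_+^d\}.$$
Let $\nu_M$ be a Poisson random variable with mean $M>0$. If $x=(\one,y)$ and $T(x)>0$, then
$$\PP(x\notin P_{N-1})\gr\PP\bigl(Z_\alpha>MT(x)\bigr)-M\mu(\R^n\setminus O)-\PP(\nu_M<N-1).$$
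\end{proposition}

\begin{proof}
Take $\nu_M$ independent of $X_1,X_2,\ldots$, so that $\mathcal X=\{X_1,\ldots,X_{\nu_M}\}$ is a Poisson process with intensity $M\mu$.
Outside an event whose probability is bounded by the two error terms, $\mathcal X\subset O$ and $P_{N-1}\subseteq\conv\mathcal X$.

The map $z\mapsto(\xi(z),MT(z))$ sends $M\mu|_O$ to Lebesgue measure on the set $\{\xi\in\R_+^d,\ 0<\sigma<MT(\xi,-\infty)\}$.
We may thus realize the image of $\mathcal X\cap O$ as a subset of $\Pi$. The function
$(\xi,y,y')\mapsto f(\xi,y')1_{\{y'\gr y\}}$ is $\alpha/(1-\alpha)$-concave, so $T$ is $\alpha$-concave. If $x=\sum\lambda_iz_i$ is a convex
combination of points of $\mathcal X\cap O$, then $\sum\lambda_i\xi(z_i)=\one$ and
$$\chi_\alpha(MT(x))\gr\sum_i\lambda_i\chi_\alpha(MT(z_i))\gr\chi_\alpha(Z_\alpha).$$
Hence $Z_\alpha>MT(x)$ implies $x\notin\conv(\mathcal X\cap O)$.
\end{proof}

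\section{Frames and flag numbers}\label{sec:frames}

In this section $0\ls\alpha\ls1$, and we also allow $n=1$. For a convex body $B\subset\R^n$ and $x\in B$ put
$$\rho_B(x)=\max\{\rho\gr0:x+\rho(B-B)\subseteq B\}.$$
This is a concave function on $B$ with values in $[0,1]$. At the centroid it is at least $1/(n+1)$.

A \emph{frame} of $B$ is a system of volume-preserving affine coordinates $(\xi,y)\in\R^{n-1}\times\R$ such that all $\xi_i$ are
non-negative on $B$, the \emph{base point} $x=(\one,0)$ lies in $\inte(B)$, and the \emph{length}
$L=\max\{y:(\one,y)\in B\}$ is at most $\vol_n(B)$. The \emph{$\alpha$-size} of the frame is
$$\rho_B(x)^{1-\alpha}\bigl(L/\vol_n(B)\bigr)^\alpha .$$
A Borel function $g\gr0$ on $B$ is \emph{$(\alpha,\delta)$-admissible} if $\int_0^Lg(\one,y)\,dy\gr1$ for every frame of
$\alpha$-size at least $\delta$. Let $\cM_\alpha(B,\delta)$ be the infimum of $\int_Bg$ over all such $g$.

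If $S$ is an invertible affine map, then $(\xi\circ S^{-1},|\det S|\,y\circ S^{-1})$ is a frame of $SB$ of the same size, and
$g\circ S^{-1}/|\det S|$ is admissible for $SB$. So $\cM_\alpha$ is affinely invariant. In particular it is defined for hyperplane
sections of $B$.

\begin{theorem}\label{th:modulus}
Let $\alpha_j\to\alpha$ in $[0,1]$, let $\delta_j\to0^+$, and let $B_j\to K$ be convex bodies in $\R^n$. Then
$$\liminf_{j\to\infty}\frac{\cM_{\alpha_j}(B_j,\delta_j)}{(\log(1/\delta_j))^{n-1}}\gr\frac{\Phi(K)}{(n-1)!\,Q_n(\alpha)}.$$
\end{theorem}

We prepare the proof with three lemmas, in which $n\gr2$.

\begin{lemma}\label{lem:slicing}
Let $g$ be $(\alpha,\delta)$-admissible for $B$, and let $\ell$ be an affine function with $\ell(B)=[0,W]$. The image under $\ell$ of the
measure $g\,dx$ on $B$ has a density $G(r)/r$ such that
$$G(r)\gr\cM_\alpha\Bigl(B\cap\{\ell=r\},\ 2(n+1)\,\delta\,(W/r)^{1+(n-1)\alpha}\Bigr),\qquad0<r\ls\frac W{n+1}.$$
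\end{lemma}

\begin{proof}
By affine invariance we may assume that $W=1$ and $\ell(z)=z_1$. Write $z=(z_1,z')$ and $B_r=\{z':(r,z')\in B\}$, and set
$G(r)=\int_{B_r}rg(r,z')\,dz'$. Fix $0<r\ls1/(n+1)$. Let $(\xi',y')$ be a frame of $B_r$ with base point $x'$ and length $L'$.

For each $i$ the function $z_1\mapsto\min_{B_{z_1}}\xi_i'$ is convex on $[0,1]$ and non-negative at $r$. Let $-c_i$ be a subgradient at $r$,
and define
$$\xi_i(z)=\xi_i'(z')+c_i(z_1-r)\quad(i\ls n-2),\qquad\xi_{n-1}(z)=z_1/r,\qquad y(z)=ry'(z').$$
These coordinates preserve volume, and all $\xi_i$ are non-negative on $B$. The base point is $x=(r,x')$, the length is $L=rL'$, and
\begin{equation}\label{eq:needle}
\int_0^Lg(\one,y)\,dy=\int_0^{L'}rg\bigl(r,(\one,y')\bigr)\,dy'.
\end{equation}
By Brunn's theorem $\vol_{n-1}(B_r)\gr r^{n-1}\max_u\vol_{n-1}(B_u)\gr r^{n-1}\vol_n(B)$. Also $\vol_n(B)\gr\vol_{n-1}(B_r)/n$,
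because $B$ contains a double cone over this section. Therefore
\begin{equation}\label{eq:length}
r^n\frac{L'}{\vol_{n-1}(B_r)}\ls\frac L{\vol_n(B)}\ls nr\frac{L'}{\vol_{n-1}(B_r)}\ls1.
\end{equation}

The centroid of $B$ has first coordinate at least $1/(n+1)$. The segment joining it to a point of $B\cap\{z_1=0\}$ thus meets
$\{z_1=r\}$ at a point $z$, and $\rho_B(z)\gr r/(n+1)$ by concavity. With $\rho'=\rho_{B_r}(x')$, the point $x+\rho'(x-z)$ belongs
to $B$. Using concavity again,
\begin{equation}\label{eq:rho}
\rho_B(x)\gr\frac{\rho'}{1+\rho'}\rho_B(z)\gr\frac{r\rho'}{2(n+1)}.
\end{equation}
By \eqref{eq:length} and \eqref{eq:rho}, $(\xi,y)$ is a frame of $B$, and its size is at least $r^{1+(n-1)\alpha}/(2(n+1))$ times the
size of $(\xi',y')$. By \eqref{eq:needle}, the function $rg(r,\cdot)$ is admissible for $B_r$ at the stated level.
\end{proof}

For the next two lemmas we fix convex bodies $B_j\to K$ and numbers $r_j\to0^+$. We define
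$$\ell_{j,u}(x)=h_{B_j}(u)-\ip xu,\qquad C_j(u)=\{x\in B_j:\ell_{j,u}(x)\ls r_j\}.$$
For $x\in B_j$ the function $u\mapsto\ell_{j,u}(x)$ is non-negative and sublinear. A sequence $v_j\in B_j$ is a \emph{corner} if the
convex cone
$$\cN=\{u\in\R^n:\ell_{j,u}(v_j)=O(r_j)\}$$
has non-empty interior. For $u\in\inte(\cN)$ there are $c,C>0$, independent of $j$, such that
\begin{equation}\label{eq:corner}
c\|x-v_j\|_2-Cr_j\ls\ell_{j,u}(x)\ls C\|x-v_j\|_2+Cr_j,\qquad x\in B_j.
\end{equation}
The right-hand inequality is immediate. For the other one, convexity gives $c,C>0$ such that
$\ip{x-v_j}{u'}\ls\ell_{j,u'}(v_j)\ls Cr_j$ whenever $\|u'-u\|_2\ls c$. Take $u'-u$ of length $c$ in the direction of $x-v_j$, and
use $\ip{v_j-x}u\ls\ell_{j,u}(x)$.

Two corners $v_j,v_j'$ are \emph{separated} if $\|v_j-v_j'\|_2/r_j\to\infty$. By \eqref{eq:corner}, their cones then have disjoint
interiors. If $u,u'$ lie in these interiors, the caps $C_j(u)$ and $C_j(u')$ are disjoint for large $j$.

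\begin{lemma}\label{lem:corners}
Suppose that, for some $k_0$, there are no $k_0$ non-zero vectors whose caps are pairwise disjoint for infinitely many $j$.
Then, along a subsequence, there are pairwise separated convergent corners $v_j^1,\ldots,v_j^k$ whose cones satisfy
$\overline{\cN}_1\cup\cdots\cup\overline{\cN}_k=\R^n$. The body $K$ is a polytope, and each $\overline{\cN}_i$ is a polyhedral cone
contained in the normal cone of $K$ at the vertex $\lim_jv_j^i$.
\end{lemma}

\begin{proof}
No subsequence has $k_0$ pairwise separated corners. Choose a subsequence with the largest possible number $k\gr0$ of them.
Refine it so that each $v_j^i$ converges and $\ell_{j,u}(v_j^i)/r_j$ converges in $[0,\infty]$ for all $i$ and all $u\in\mathbb Q^n$.
Define $\cN_i$ along this subsequence.

Suppose that a non-empty open set $U\subseteq\R^n\setminus\{0\}$ misses all $\cN_i$. Then no further subsequence has a corner $v_j$ whose
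cone has an interior point in $U$. Indeed, by maximality we would have $\|v_j-v_j^i\|_2=O(r_j)$ for some $i$ and infinitely many $j$.
A rational point of $U$ in the cone of $v_j$ would then belong to $\cN_i$.

Choose a ball $u_0+3aB_2^n\subset U$ and points $v_j\in B_j$ with $\ell_{j,u_0}(v_j)=0$. The functions
$$F_j(w)=\ell_{j,u_0+w}(v_j)=\max_{x\in B_j}\ip{x-v_j}{u_0+w}$$
are convex and non-negative, and vanish at $0$. Let $m_j=\max_{\|w\|_2\ls a}F_j(w)$. By the previous paragraph $m_j/r_j\to\infty$.
If $m_j$ is attained at the pair $(x_j,w_j)$, then $w_j$ has length $a$ and the direction of $x_j-v_j$. Consequently $F_j(w)\gr m_j$ whenever
$\ip{w-w_j}{w_j}\gr0$.

Pass to a subsequence with $w_j\to w_*$. Set $u_+=u_0+2w_*$, and let $U'\subset U$ be the open ball with center $u_0-2w_*$ and radius $a/2$.
For $u\in U'$ the midpoint $\bar u=(u_++u)/2$ is within $a/4$ of $u_0$. Thus, for large $j$,
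$$\ell_{j,u_+}(v_j)\gr m_j,\qquad\ell_{j,\bar u}(v_j)\ls m_j/4.$$
The affine function $\ell_{j,u_+}+\ell_{j,u}-2\ell_{j,\bar u}$ is constant, and its value at $v_j$ is at least $m_j/2$. Hence
$\ell_{j,u_+}+\ell_{j,u}\gr m_j/2>2r_j$ on $B_j$. So $C_j(u_+)$ is disjoint from $C_j(u)$ for all $u\in U'$. Repeating this step
inside $U'$, we obtain $k_0$ vectors with pairwise disjoint caps along a subsequence, contrary to the hypothesis.

The closed convex cones $\overline{\cN}_i$ therefore cover $\R^n$. They have disjoint non-empty interiors, so each is the intersection of
$k-1$ half-spaces separating it from the others. Finally, $h_K(u)=\ip{\lim_jv_j^i}u$ for $u\in\overline{\cN}_i$, which gives the remaining
assertions.
\end{proof}

\begin{lemma}\label{lem:sections}
In the situation of Lemma~$\ref{lem:corners}$, fix $u_i\in\inte(\cN_i)$. Let $t_j\to0$ with $t_j/r_j\to\infty$, and assume that each ratio
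$\|v_j^i-v_j^{i'}\|_2/t_j$ tends to $0$ or to $\infty$. Write $i\sim i'$ in the first case. Then the sections
$$t_j^{-1}\bigl((B_j\cap\{\ell_{j,u_i}=t_j\})-v_j^i\bigr)$$
converge to $(n-1)$-polytopes $S_i$. If $I$ contains one index from each class of $\sim$, then
$\sum_{i\in I}\Phi(S_i)\gr\Phi(K)$.
\end{lemma}

\begin{proof}
Fix $i$ and set $D_j=(B_j-v_j^i)/t_j$, so that $h_{D_j}(u)=\ell_{j,u}(v_j^i)/t_j\gr0$. By \eqref{eq:corner}, on $\inte(\cN_{i'})$ these functions
tend to $0$ if $i'\sim i$ and to $\infty$ otherwise. It follows that the closure of the convex cone $\{u:h_{D_j}(u)\to0\}$ is
$$\Gamma_i=\bigcup_{i'\sim i}\overline{\cN}_{i'}.$$
So $\Gamma_i$ is a convex polyhedral cone. It lies in the normal cone of $K$ at a vertex, hence it is pointed.

We claim that $D_j$ converges to the polar cone $\Gamma_i^\circ$ in the sense of Kuratowski. Every limit of points of the $D_j$ clearly lies
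in $\Gamma_i^\circ$. Conversely, suppose that $x\in\Gamma_i^\circ$ has distance at least $\gamma>0$ from $D_j$ along a subsequence. Along a further
subsequence there are unit vectors $w_j\to w$ with $0\ls h_{D_j}(w_j)\ls\ip x{w_j}-\gamma$. Then $\ip xw>0$, so $w\notin\Gamma_i$. The
convergence $h_{D_j}\to0$ is locally uniform on $\inte(\Gamma_i)$. For $u\in\inte(\Gamma_i)$ we thus have
$$h_{D_j}(w+u)\ls h_{D_j}(w_j)+h_{D_j}(u+w-w_j)=O(1).$$
But the open set $w+\inte(\Gamma_i)$ has points outside $\Gamma_i$, so it meets some $\inte(\cN_{i'})$ with $i'\not\sim i$. There
$h_{D_j}\to\infty$, a contradiction.

The sections in the statement are $D_j\cap\{\ip\cdot{u_i}=h_{D_j}(u_i)-1\}$. They are uniformly bounded by \eqref{eq:corner}, and the limiting
hyperplane meets $\inte(\Gamma_i^\circ)$. Hence they converge to the $(n-1)$-polytope $S_i=\Gamma_i^\circ\cap\{\ip\cdot{u_i}=-1\}$. By polarity,
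$\Phi(S_i)$ is the number of chains of faces of $\Gamma_i$ of dimensions $1,\ldots,n$.

Likewise, the flags of $K$ correspond to the chains $G_1\subset\cdots\subset G_n$ in its normal fan with $\dim G_m=m$. Given such a chain, choose
$a_m$ in the relative interior of $G_m$, and set
$$a^{(m)}(\varepsilon)=a_1+\varepsilon a_2+\cdots+\varepsilon^{m-1}a_m\in G_m.$$
The vectors $a_1,\ldots,a_n$ are linearly independent. The polyhedral cones $\Gamma_i$, $i\in I$, cover $\R^n$, so one of them contains
$a^{(n)}(\varepsilon)$ for all small $\varepsilon>0$. Since $a^{(n)}(\varepsilon)\in\inte(G_n)$, this cone $\Gamma_i$ is contained in $G_n$.

A linear functional is non-negative at $a^{(n)}(\varepsilon)$ for all small $\varepsilon$ exactly when its first non-zero value on $a_1,\ldots,a_n$, if
there is one, is positive. It is then non-negative at each $a^{(m)}(\varepsilon)$ for small $\varepsilon$. So $\Gamma_i\cap G_m$ contains
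$a^{(m)}(\varepsilon)$ for all small $\varepsilon$, and is an $m$-dimensional face of $\Gamma_i$. These faces determine the original chain: $G_n$ is the
normal cone containing $\Gamma_i$, and $G_m=G_n\cap\operatorname{span}(\Gamma_i\cap G_m)$. We have obtained an injection from the flags of $K$ into the
disjoint union of the flags of the $S_i$, $i\in I$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:modulus}$]
We use induction on $n$. A segment has two flags. Its midpoint is the base point of two frames of size $1/2$, one for each half, so
$\cM_\alpha\gr2$ for $\delta\ls1/2$.

Let $n\gr2$. Put $l_j=\log(1/\delta_j)$ and $\varepsilon_j=\delta_j^{1/(1+(n-1)\alpha_j)}$. After passing to a subsequence, it suffices to consider
admissible functions $g_j$ for which $l_j^{1-n}\int_{B_j}g_j$ has a finite limit $A$. For $u\ne0$ and $0<\theta<1$ set
$$S_j(u,\theta)=B_j\cap\{\ell_{j,u}=\varepsilon_j^\theta\},\qquad S_j(u,J)=\bigcup_{\theta\in J}S_j(u,\theta).$$
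Apply Lemma~\ref{lem:slicing} with $r=\varepsilon_j^\theta$. The measure $dr/r$ becomes $l_j\,d\theta/(1+(n-1)\alpha_j)$, and the level for the section is
within a constant factor of $\delta_j^{1-\theta}$. The induction hypothesis and Fatou's lemma give
\begin{equation}\label{eq:fatou}
\liminf_{j\to\infty}\ l_j^{1-n}\int_{S_j(u,J)}g_j\gr\frac1{(n-2)!\,Q_n(\alpha)}\int_J\varphi(\theta)(1-\theta)^{n-2}\,d\theta
\end{equation}
for Borel sets $J\subseteq(0,1)$. Here we may take $\varphi(\theta)=\Phi(S)$ if affine images of $S_j(u,\theta)$ converge to an $(n-1)$-dimensional convex body
$S$. We may always take $\varphi=1$, because by John's theorem and Blaschke's selection theorem every subsequence has a further subsequence with
such a limit.

Fix $\theta_0\in(0,1)$ and let $r_j=\varepsilon_j^{\theta_0}$. The cap $C_j(u)$ contains $S_j(u,(\theta_0,1))$. By \eqref{eq:fatou} with $\varphi=1$, it carries
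asymptotically at least $(1-\theta_0)^{n-1}/((n-1)!\,Q_n(\alpha))$ of the total $A$. Since $A$ is finite, the hypothesis of Lemma~\ref{lem:corners} holds. Pass to
the subsequence given by that lemma, fix $u_i\in\inte(\cN_i)$, and assume that the limits
$$\theta_{ii'}=\lim_{j\to\infty}\frac{\log\|v_j^i-v_j^{i'}\|_2}{\log\varepsilon_j}\in[0,\theta_0],\qquad i\ne i',$$
exist. Let $\Theta$ be the finite set of these limits and let $J$ be a compact subset of $(0,\theta_0)\setminus\Theta$. For $\theta\in J$,
Lemma~\ref{lem:sections} applies with $t_j=\varepsilon_j^\theta$. Distinct indices are equivalent exactly when $\theta_{ii'}>\theta$, and the polytopes
$S_i=S_i(\theta)$ are locally constant in $\theta$. Let $J_i$ be the set of $\theta\in J$ for which $i$ is the least index in its class.

The sets $S_j(u_i,J_i)$ are pairwise disjoint for large $j$. To see this, let $\gamma>0$ be the distance from $J$ to $\Theta$, and suppose that
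$x\in S_j(u_i,\theta)\cap S_j(u_{i'},\theta')$ with $i'<i$, $\theta\in J_i$ and $\theta'\in J$. By \eqref{eq:corner}, the distances from $x$ to $v_j^i$ and
$v_j^{i'}$ are within constant factors of $\varepsilon_j^\theta$ and $\varepsilon_j^{\theta'}$. Since $\theta\in J_i$, we have $\theta\gr\theta_{ii'}+\gamma$. So the first
distance is negligible compared with $\|v_j^i-v_j^{i'}\|_2$, and the second is $\varepsilon_j^{\theta_{ii'}+o(1)}$. For large $j$ this contradicts
$|\theta'-\theta_{ii'}|\gr\gamma$.

We may therefore add the inequalities \eqref{eq:fatou} for the pairs $(u_i,J_i)$. By Lemma~\ref{lem:sections},
$$A\gr\frac{\Phi(K)}{(n-2)!\,Q_n(\alpha)}\int_J(1-\theta)^{n-2}\,d\theta .$$
Let $J$ exhaust $(0,\theta_0)\setminus\Theta$, and then let $\theta_0\to1$.
\end{proof}

\section{Lower bounds for vertex numbers}\label{sec:lower}

To prove Theorems~\ref{th:flags} and~\ref{th:norms} we may pass to subsequences. From now on we assume that $\alpha_j\to\bar\alpha\in[0,1]$ and
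$N_j\to\infty$. We usually omit the index $j$, and write
$$\chi=\chi_\alpha,\qquad\psi=\psi_\alpha,\qquad t=1/N,\qquad\Lambda=\chi(N)=e^R.$$
The letters $c,C$ denote positive constants independent of $j$. Set $\alpha'=\alpha$ if $\bar\alpha>0$, and $\alpha'=0$ if $\bar\alpha=0$.
The next lemma replaces a measure by a convex body. The function $T$ is the one from Proposition~\ref{prop:comparison}.

\begin{lemma}\label{lem:body}
Let $\mu=\mu_j\in\cP_n(\alpha_j)$. For large $j$ there is a convex body $B=B_j$, equal to the support of $\mu$ or to a set $\{f\gr u\}$, with the following
properties.
\begin{enumerate}
\item[\rm(a)] $\mu(\R^n\setminus B)=o(t)$.
\item[\rm(b)] For each fixed $\eta\in(0,1)$ we have $T(\one,0)/t\to\infty$ and $T(\one,L)/t\to0$, uniformly over the frames of $B$ of $\alpha'$-size at
least $\Lambda^{\eta-1}$.
\item[\rm(c)] If $z$ is the centroid of $B$, then $z+(1-o(1))(B-z)\subseteq K_t(\mu)\subseteq B$.
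\end{enumerate}
\end{lemma}

\begin{proof}
All assertions are affinely invariant. Let $x_0$ be a maximum point of $f$.

Suppose first that $\bar\alpha>0$. Then $m=1/\alpha-1$ is bounded. The support $B$ of $\mu$ is a convex body on which $f^{1/m}$ is concave, or $f$ is constant if
$m=0$. Normalize so that $\vol_n(B)=1$ and $z=0$. Then $f(x_0)\gr1$. Since $x+\rho_B(x)(x-x_0)\in B$, concavity gives
\begin{equation}\label{eq:density-rho}
f(x)\gr(\rho_B(x)/2)^m,\qquad x\in\inte(B).
\end{equation}
For a frame as in (b), with base point $x$, it follows that
$$T(\one,0)\gr\frac{f(x)L}{m+1}\gr c\bigl(\rho_B(x)^{1-\alpha}L^\alpha\bigr)^{1/\alpha}\gr c\Lambda^{(\eta-1)/\alpha}\gr c't^{1-\eta}.$$
Also $T(\one,L)=0$ and $\mu(B)=1$. This proves (a) and (b).

Suppose now that $\bar\alpha=0$, and write $\psi_*=\psi_{-\alpha_*}$. For $0<u\ls f(x_0)/2$ consider $B=\{f\gr u\}$, translated so that its centroid is $0$.
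The function $\chi(f/u)$ is concave on $\{f>0\}$, non-negative on $B$, and negative elsewhere. As $-x_0/n\in B$, its value at $0$ is at least
$$\Lambda'=\frac{\chi(f(x_0)/u)}{n+1}\gr c.$$
Concavity along rays gives
\begin{equation}\label{eq:rays}
\chi(f(x)/u)\gr\Lambda'(1-\|x\|_B)\quad(x\in B),\qquad f(x)\ls u\,\psi_*\bigl(\Lambda'(\|x\|_B-1)\bigr)\quad(x\notin B).
\end{equation}
Integrating the second inequality, we get
\begin{equation}\label{eq:outside}
\mu(\R^n\setminus B)\ls Cu\vol_n(B)/\Lambda',\qquad\text{and hence}\qquad1\ls Cf(x_0)\vol_n(B).
\end{equation}
The function $u\mapsto u\vol_n(\{f\gr u\})$ is continuous on $(0,f(x_0)/2]$ and tends to $0$ at $0$. By \eqref{eq:outside} it is at least $c$ at the right endpoint.
We choose $u$ where it equals $t$, and rescale so that $\vol_n(B)=1$ and $u=t$. Then $f(x_0)\gr c$, so $\Lambda'\gr c\Lambda$, and (a) follows from
\eqref{eq:outside}.

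Consider a frame whose base point satisfies $\rho_B(x)\gr\delta:=\Lambda^{\eta-1}$. Since $x+\delta(B-B)\subseteq B$, each $\xi_i$ varies by at most $1/\delta$ on $B$,
and each chord of $B$ in the $y$-direction has $y$-length at most $L/\delta$. Therefore $\delta^n\ls L\ls1$. Moreover $(1+\delta)x\in B$, so the points
$(\one,y)$ with $0\ls y\ls L/2$ lie in $(1-\delta/4)B$. By \eqref{eq:rays}, $\chi(f/t)\gr c\Lambda^\eta$ at these points. For each $\varepsilon>0$ we eventually have
$\alpha\ls\varepsilon$, and then $f/t\gr(c\varepsilon\Lambda^\eta)^{1/\varepsilon}$ there. The choice $\varepsilon=\eta/(n+1)$ gives $T(\one,0)\gr c\Lambda t$.

On the line $\xi=\one$, the concave function $\chi(f/t)$ is at least $c\Lambda^\eta$ at $y=0$ and is negative for $y>L$. Hence
$f(\one,y)\ls t\psi_*(c\Lambda^\eta(y/L-1))$ for $y>L$, and $T(\one,L)\ls Ct\Lambda^{-\eta}$. This proves (b).

It remains to prove (c) in both cases. A point outside $B$ lies in a closed half-space disjoint from $B$, so (a) gives $K_t(\mu)\subseteq B$. Fix
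$\gamma\in(0,1/2)$. By \eqref{eq:density-rho} or \eqref{eq:rays}, $f/t\to\infty$ uniformly on $(1-\gamma)B$. If $x\in(1-2\gamma)B$, the set
$x+\gamma(B\cap(-B))$ is contained in $(1-\gamma)B$ and has volume at least $(\gamma/n)^n$. Every half-space containing $x$ contains at least half of it. Thus
$q_\mu(x)\gr t$ for all such $x$ once $j$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:flags}$]
Take $B_j$ from Lemma~\ref{lem:body}. By (c), $B_j\to K$. Set $\pi(x)=\PP(x\notin P_{N-1})$ and $M=N+N^{2/3}$, and fix $\eta\in(0,1)$. For every frame of $B$
we have $\inte(B)\subseteq\{\xi\in\R_+^d\}$. By (a) and Chebyshev's inequality, both error terms in Proposition~\ref{prop:comparison} tend to $0$,
uniformly over all frames.

Let the frame have $\alpha'$-size at least $\Lambda^{\eta-1}$, and substitute $\tau=MT(\one,y)$. By (b), for each fixed $A>1$ and large $j$, the variable $\tau$ covers
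$[1/A,A]$ as $y$ runs over $[0,L]$. Therefore
$$\int_0^LN\pi(\one,y)f(\one,y)\,dy\gr\frac NM\int_{1/A}^A\PP(Z_\alpha>\tau)\,d\tau-o(1)\gr\kappa(\bar\alpha)-\frac1A-2^de^{-A}-o(1),$$
where we used Lemma~\ref{lem:model}. Since $A$ is arbitrary, the function $N\pi f/((1-\eta)\kappa(\bar\alpha))$ is $(\alpha',\Lambda^{\eta-1})$-admissible for $B$ when $j$ is
large. By \eqref{eq:efron} and Theorem~\ref{th:modulus},
$$\liminf_{j\to\infty}\frac{\E f_0(P_N)}{R^{n-1}}\gr(1-\eta)^n\frac{\kappa(\bar\alpha)\,\Phi(K)}{d!\,Q_n(\bar\alpha)}=(1-\eta)^nc_n(\bar\alpha)\Phi(K).$$
Let $\eta\to0$ and use the continuity of $c_n$.
\end{proof}

\section{Polyhedral norms and extremal values}\label{sec:sharpness}

We keep the conventions of Section~\ref{sec:lower}. Constants may now depend on $K$. As in~\cite{Schutt,Barany-Buchta}, we split the polytope according to its flags.

\begin{proposition}\label{prop:upper}
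Let $K$ be a polytope with $0\in\inte(K)$, and let $\mu=\mu_{K,\alpha}$. Then
$$\limsup_{j\to\infty}\frac{\E f_0(P_N)}{R^{n-1}}\ls c_n(\bar\alpha)\Phi(K).$$
\end{proposition}

\begin{proof}
For a flag $F_0\subset\cdots\subset F_d$ let $z_i$ be the centroid of $F_i$. The cones spanned by $z_0,\ldots,z_d$, taken over all flags, tile $\R^n$. Fix one such cone $V$,
and put $\pi(x)=\PP(x\notin P_{N-1})$. By \eqref{eq:efron} it is enough to show that
\begin{equation}\label{eq:one-flag}
\limsup_{j\to\infty}\ R^{-d}N\int_V\pi\,d\mu\ls c_n(\bar\alpha).
\end{equation}
The points of $V$ are
$$x=yz_0+\sum_{i=1}^da_i(z_i-z_0),\qquad a_i\gr0,\quad\sum_ia_i\ls y=\|x\|_K.$$
On $V$ we have $d\mu=\beta\psi(y)^{1-\alpha}\,da\,dy$ with $c\ls\beta\ls C$. Where $\psi(y)>0$, introduce
$$h=1-\alpha y=\psi(y)^\alpha,\qquad b_i=\frac{a_i}h,\qquad\tau=N\beta\psi(y)\prod_ia_i=N\beta\psi(y)^{1+d\alpha}\prod_ib_i.$$
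In the variables $(b,\tau)$,
\begin{equation}\label{eq:variables}
N\,d\mu=\frac{d\tau}{1+d\alpha}\prod_i\frac{db_i}{b_i}\qquad\text{on the domain}\qquad\sum_ib_i\ls\frac yh=\chi(1/\psi(y)).
\end{equation}

\emph{A uniform bound.} Let $m_i=\max\{1,b_i,b_{i+1},\ldots,b_d\}$. If $c_0>0$ is small enough, then $\|\cdot\|_K\ls y+h/2$ on the parallelotope
$$\Bigl\{x+c_0h\Bigl(w_0z_0+\sum_iw_im_i(z_i-z_0)\Bigr):\ |w_0|,\ldots,|w_d|\ls1\Bigr\}.$$
By convexity it suffices to check this for each of the $n$ displacements separately, multiplied by $n$. For the displacement along $z_0$, and when $m_i=1$,
it follows from subadditivity. If $m_i=b_k$ with $k\gr i$, the displacement replaces the term $a_kz_k$ of $x$ by $a_k(z_k+nc_0w_i(z_i-z_0))$. The point in
parentheses lies in $F_k$, so $\|\cdot\|_K$ does not increase.

Since $\psi(y+h/2)=\psi(y)\psi(1/2)\gr\psi(y)/2$, each of the $2^n$ parts of the parallelotope determined by the signs of the $w_i$ has measure at least
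$c\psi(y)^{1+d\alpha}\prod m_i$. If all of them contain a sample point, then $x\in P_{N-1}$. Hence
\begin{equation}\label{eq:domination}
\pi(x)\ls2^n\exp\Bigl(-c\tau\prod_i\frac{m_i}{b_i}\Bigr),\qquad\int\pi\,d\tau\ls C\prod_i\min\{1,b_i\}.
\end{equation}

\emph{The relevant range.} We have $y=-\chi(\psi(y))\ls\psi(y)^{-\alpha_*}/\alpha_*$. So the part of $V$ with $\psi(y)<N^{-2}$ has measure at most
$C\int_0^{N^{-2}}u^{-d\alpha_*}\,du=o(1/N)$. Elsewhere $b_i\ls\chi(N^2)=\Lambda(2+\alpha\Lambda)\ls\Lambda^3$. By \eqref{eq:domination}, the points of this range with some
$b_i\ls1$ contribute $O(R^{d-1})$ to $N\int\pi\,d\mu$. Writing $b_i=\Lambda^{\theta_i}$, and setting $\pi=0$ outside the domain, we get
\begin{equation}\label{eq:theta}
R^{-d}N\int_V\pi\,d\mu\ls\frac1{1+d\alpha}\int_{(0,3)^d}\int_0^\infty\pi\,d\tau\,d\theta+o(1),\qquad\pi\ls2^ne^{-c\tau}.
\end{equation}
Fix $(\theta,\tau)$. If $\theta_i<\theta_k$ for some $i<k$, then $\pi\to0$ by \eqref{eq:domination}. Next, the definition of $\tau$ gives
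$$u:=\log\frac1{\psi(y)}=\frac{\log N+\|\theta\|_1R}{1+d\alpha}+O(1).$$
This is comparable to $\log N$, because $R\ls\log N$. With $\alpha^+=\max\{\alpha,0\}$ we have, uniformly for $v\gr1$,
$$\log\chi(e^v)=\alpha^+v+\log\min\{v,1/|\alpha|\}+O(1).$$
Apply this to $v=u$ and to $v=\log N$. The two logarithmic terms differ by $O(1)$, and their products with $\alpha^+$ are bounded. We obtain
\begin{equation}\label{eq:theta-star}
\frac1R\log\frac yh=\frac{1+\alpha^+\|\theta\|_1}{1+d\alpha^+}+O(1/R)\longrightarrow\theta_*:=\frac{1+\bar\alpha\|\theta\|_1}{1+d\bar\alpha}.
\end{equation}
If $\theta_1>\theta_*$, then $(b,\tau)$ is eventually outside the domain \eqref{eq:variables}. Up to a null set, we are left with
$$\Omega=\{\theta:0<\theta_d<\cdots<\theta_1<\theta_*\}.$$
In the variables $\omega_k=\theta_k-\theta_{k+1}$, where $\theta_{d+1}=0$, this is the simplex
$\{\omega\in\R_+^d:\sum_k(1+(d-k)\bar\alpha)\omega_k<1\}$. Thus
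\begin{equation}\label{eq:chamber}
\frac{\vol_d(\Omega)}{1+d\bar\alpha}=\frac1{d!\,Q_n(\bar\alpha)}.
\end{equation}

\emph{The local limit.} Fix $\theta\in\Omega$ and $\tau>0$, and let $x=(a,y)$ be the corresponding point. By \eqref{eq:theta-star}, $h=o(y)$ and $a_i=o(y)$. Map a point
$(a',y')$ of $V$ to
$$\xi_i=\frac{a_i'}{a_i},\qquad\sigma=\tau\frac{\psi(y')}{\psi(y)}.$$
Then $\chi(\sigma/\tau)=(y-y')/h$. So $(\xi,\chi(\sigma/\tau))$ are affine coordinates in which $x=(\one,0)$. The map sends $N\mu|_V$ to Lebesgue measure on a set that
eventually contains any given compact subset of $\R_+^n$. On such a subset, the image of $\{X_1,\ldots,X_{N-1}\}\cap V$ converges to $\Pi$ in total variation.

If $Z_{\bar\alpha}<\tau$, some finite convex combination of points of $\Pi$ satisfies $\sum\lambda_i\xi_i=\one$ and $\sum\lambda_i\chi_{\bar\alpha}(\sigma_i/\tau)<0$. Almost surely
another one satisfies $\sum\lambda_i\xi_i=\one$ and the reverse strict inequality. Both inequalities persist for $\alpha$ near $\bar\alpha$, and together they place $(\one,0)$ in the
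convex hull. Exhausting $\R_+^n$ by compact sets, we conclude that $\limsup\pi(x)\ls\PP(Z_{\bar\alpha}\gr\tau)$.

By \eqref{eq:theta}, \eqref{eq:chamber} and the reverse Fatou lemma, the left-hand side of \eqref{eq:one-flag} is at most
$\kappa(\bar\alpha)/(d!\,Q_n(\bar\alpha))=c_n(\bar\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:norms}$]
The density of $\mu_{K,\alpha}$ is $\alpha/(1-\alpha)$-concave, because $\|\cdot\|_K$ is convex. The body $B$ in Lemma~\ref{lem:body} is a dilate of $K$, so part (c) gives the assertion
on depth regions. Dilations do not change vertex numbers, and Theorem~\ref{th:flags} shows that the lower limit is at least $\Phi(K)$. If $\Phi(K)$ is finite,
Proposition~\ref{prop:upper} gives the matching upper limit.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:minimum}$]
The flag number of a polytope is the sum of the flag numbers of its facets. By induction, $\Phi(K)\gr(n+1)!$, with equality only for simplices.

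Take any sequence with $R_{\alpha_j}(N_j)\to\infty$ and any $\mu_j\in\cP_n(\alpha_j)$. By Lemma~\ref{lem:body}, the depth regions $K_{1/N_j}(\mu_j)$ are convex bodies for large $j$.
Affine maps preserve $\cP_n(\alpha_j)$ and vertex numbers, so we may put these bodies in John position. Every subsequence then has a further subsequence that converges
to a convex body. Theorem~\ref{th:flags} gives the lower bound in \eqref{eq:minimum}, and Theorem~\ref{th:norms} for a simplex gives the upper bound. If the $\mu_j$ are
symmetric, so are the limit bodies. The same argument applies, with a symmetric polytope of least flag number in place of the simplex.

For the last assertion, \eqref{eq:minimum} provides $R_*\gr1$, depending only on $n$, such that $v_n(\alpha,N)\approx_nR_\alpha(N)^{n-1}$ whenever $R_\alpha(N)\gr R_*$. Let
$R_\alpha(N)<R_*$. We always have $n+1\ls v_n(\alpha,N)\ls N$, which settles the case $R_1(N)=\log(N-1)<R_*$. Otherwise there is $\tilde\alpha\in(\alpha,1]$ with
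$R_{\tilde\alpha}(N)=R_*$. Since $\cP_n(\tilde\alpha)\subseteq\cP_n(\alpha)$, we get $v_n(\alpha,N)\ls v_n(\tilde\alpha,N)\ls C_n$.
\end{proof}

The same compactness argument describes the measures with few vertices.

\begin{corollary}\label{cor:shape}
Let $\mu_j\in\cP_n(\alpha_j)$ and $R_j=R_{\alpha_j}(N_j)\to\infty$. If $\E_{\mu_j}f_0(P_{N_j})=O(R_j^{n-1})$, then every Banach--Mazur limit point of the depth regions
$K_{1/N_j}(\mu_j)$ is a polytope. If $\E_{\mu_j}f_0(P_{N_j})\sim v_n(\alpha_j,N_j)$, then these regions converge to the simplex in the Banach--Mazur distance.
\end{corollary}

\begin{proof}
By Theorem~\ref{th:flags}, a limit point $K$ has $\Phi(K)<\infty$ in the first case and $\Phi(K)\ls(n+1)!$ in the second.
\end{proof}

\begin{corollary}\label{cor:shadows}
Let $m\gr n$. Choose $N$ independent uniform points in a convex body in $\R^m$, and project their convex hull to $\R^n$ by a fixed surjective linear map. The infimum of the
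expected number of vertices of the projection, over all convex bodies, is given by \eqref{eq:minimum} with $\alpha=1/(m-n+1)$, as $N\to\infty$ and uniformly in $m$.
For $n=2$ it equals
$$(1+o(1))\,\frac{6(m-1)}{2m-1}\,\log\Bigl((m-1)\bigl(N^{1/(m-1)}-1\bigr)\Bigr).$$
\end{corollary}

\begin{proof}
The case $m=n$ is the case $\alpha=1$. If $m>n$, the projected measure has a $1/(m-n)$-concave density by Brunn's theorem, so it belongs to $\cP_n(\alpha)$. Conversely,
every such density $f$ arises from the convex body
$$\{(x,w)\in\operatorname{supp}(f)\times\R^{m-n}:\|w\|_2\ls f(x)^{1/(m-n)}\}.$$
Hence the infimum is $v_n(\alpha,N)$. Finally $R_\alpha(N)\gr\log\log N$ for every $m$.
\end{proof}

\begin{remark}\rm
Kalai~\cite{Kalai} conjectured that $\Phi_n^{\rm sym}=2^nn!$, the flag number of the cube and of the cross-polytope. Winter~\cite{Winter} has derived this from the symmetric Mahler
conjecture, a proof of which is announced in~\cite{Mahler}. Our proofs use neither result. Granting them, Theorems~\ref{th:minimum} and~\ref{th:norms} show that the product
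of two-sided exponential laws asymptotically minimizes $\E f_0(P_N)$ among all symmetric log-concave measures.
\end{remark}

\begin{remark}\rm
The polytope $P_N$ is almost surely simplicial. For $n\ls3$, Euler's relation therefore turns \eqref{eq:minimum} into a sharp formula for every face number. For $n\gr4$ and
log-concave measures, \eqref{eq:pafis} shows that $\E f_k(P_N)$ has the same least order as $\E f_0(P_N)$. We do not obtain the constants for $k\gr1$ in these dimensions, because
the transport in Proposition~\ref{prop:comparison} controls only vertices. We also do not identify exact minimizers for finite $N$.
\end{remark}

\medskip

\noindent\textbf{2020 Mathematics Subject Classification.} Primary 52A22, 60D05; Secondary 52A40, 52B05.

\smallskip

\noindent\textbf{Keywords.} Random polytopes, $s$-concave measures, flag numbers, Sylvester's problem, depth regions, Poisson processes.

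\end{document}
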